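# On the limits of uniform prior improvements to plug-in predictive densities under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim\mathcal N_p(\mu,v_xI)$ be used to estimate the density of $Y\sim\mathcal N_p(\mu,v_yI)$ under Kullback-Leibler loss, where the variances are known and $\mu$ lies in a closed convex set $C$ with non-empty interior. Fourdrinier, Marchand, Righi and Strawderman showed that the Bayes density for the uniform prior on $C$ dominates the plug-in maximum likelihood density when $C$ is a short interval. We study how far this can be extended. Put $r=v_x/v_y$. For $p=1$, dominance holds for every $C$ if and only if $r\ge2\log(1+r)$. For $p=2$, it holds for every small $C$, and for every $C$ when $r$ is large. For $p\ge3$, it fails on some arbitrarily small sets, whatever the variances. Moreover, the supremum over $C$ and $\mu\in C$ of the ratio of the Bayes density's risk to the plug-in density's risk equals $p/\log(2+\min(p,r))$ up to universal constants.

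**AMS subject classifications:** 62C15, 62F30, 62C10, 52A40.

**Keywords and phrases:** Predictive density, Kullback-Leibler loss, uniform prior, plug-in estimator, dominance, convex set, moment of inertia.

**Contents**

1. Introduction
2. Context and preliminary results
3. Dominance results for restricted parameter spaces
4. The largest risk ratio
5. Conclusion

A. Appendix

## 1. Introduction

This paper compares two standard predictive densities for a normal model with a constrained mean. Let $X\sim\mathcal N_p(\mu,v_xI)$ and $Y\sim\mathcal N_p(\mu,v_yI)$ be independent, with $v_x,v_y$ known and $\mu\in C$. Throughout, $C\subset\mathbb R^p$ is closed and convex with non-empty interior. An estimator $\hat p(y|X)$ of the density $p(y|\mu,v_y)$ of $Y$ has Kullback-Leibler risk

$$\mathcal R_{\rm KL}(\mu,\hat p)=E_\mu\log\frac{p(Y|\mu,v_y)}{\hat p(Y|X)}.\tag{1.1}$$

The first estimator is the (generalized) Bayes density $\hat p_{\pi_C}$ for the prior $\pi_C=\mathbb 1_C$. The second is the plug-in density $\hat p_{mle}\sim\mathcal N_p(\Pi(X),v_yI)$, where the projection $\Pi(X)$ of $X$ onto $C$ is the maximum likelihood estimator (mle) of $\mu$. We write $r=v_x/v_y$ and $v_w=v_xv_y/(v_x+v_y)$.

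When $C=\mathbb R^p$, the Bayes density is the best invariant density $\hat p_U$, and it dominates the plug-in density (Aitchison [1]). The ratio of their risks is $\log(1+r)/r$ in every dimension.

Fourdrinier, Marchand, Righi and Strawderman [5] treated the constrained problem. Their Theorem 3.1, a predictive version of a theorem of Hartigan [6], shows that $\hat p_{\pi_C}$ improves on $\hat p_U$ under every convex constraint. Their comparison with $\hat p_{mle}$ is much narrower. Corollary 3.3(c) of [5] gives dominance when

$$p=1\quad\text{and}\quad C\text{ has half-length at most }c_2\sqrt{v_w},\qquad c_2\approx0.523.\tag{1.2}$$

This condition becomes more restrictive as $v_y$ decreases, although plug-in densities then become worse. It is derived from work of Marchand and Perron [8], who showed under quadratic loss that the uniform prior improves on the mle on small balls in every dimension. Both facts suggest that a far more general statement might hold. Related improvements on plug-in densities and on $\hat p_U$ are given by Marchand and Sadeghkhani [9].

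To find the limits of such a statement, we study

$$\rho(C,\mu)=\frac{\mathcal R_{\rm KL}(\mu,\hat p_{\pi_C})}{\mathcal R_{\rm KL}(\mu,\hat p_{mle})},\qquad K_p(r)=\sup_{C}\ \sup_{\mu\in C}\ \rho(C,\mu).\tag{1.3}$$

By scaling, the supremum depends on the variances only through $r$. Our main result is that, uniformly in $p\ge1$ and $r>0$,

$$K_p(r)\asymp\frac{p}{\log(2+\min(p,r))}.\tag{1.4}$$

Thus the advantage of the Bayes density, which grows without bound with $r$ in the unconstrained problem, can be reversed by a factor of order at least $p/\log p$, however large $r$ is.

The closest high-dimensional results known to us concern maximum quadratic risk. Chatterjee [4, Proposition 1.5] gave a convex set on which the mle misses the minimax risk by a factor of order $\sqrt p$. Neykov [10, Proposition F.1] did the same for the uniform prior posterior mean. Our construction uses the mechanisms behind both examples: the projection is drawn to wide parts of $C$, and the posterior to parts of large volume. Those results do not determine the pointwise ratio (1.3), which is the quantity that governs dominance.

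In Section 2, we give a quantitative form of Hartigan's inequality and lower bounds for the risk of the mle.

In Section 3, we show that dominance for every $C$ is possible, at a suitable $r$, exactly when $p\le2$. We find the exact range of $r$ for $p=1$, and for unbounded sets in all dimensions. The planar case rests on an inequality for moments of inertia.

In Section 4, we prove (1.4) and its analogue for quadratic loss. Section 5 lists some remaining questions, and the Appendix proves the planar inequality.

## 2. Context and preliminary results

In all proofs, we translate and rescale so that $\mu=0\in C$ and $v_x=1$. Let $Z\sim\mathcal N_p(0,I)$ have density $\phi$, and set

$$M=E\|\Pi(Z)\|^2>0,\qquad D=\sup_{\theta\in C}\|\theta\|\in(0,\infty].$$

Let $B(s)$ be the quadratic risk at $0$ of the posterior mean under $\pi_C$ when the observation has covariance $s^{-1}I$. Direct calculation for the plug-in density, and the identity of Brown, George and Xu [2, Theorem 1] (see also [5, Theorem 2.1]), give

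$$\mathcal R_{\rm KL}(0,\hat p_{mle})=\frac{rM}2,\qquad \mathcal R_{\rm KL}(0,\hat p_{\pi_C})=\frac12\int_1^{1+r}B(s)\,ds.\tag{2.1}$$

Hartigan's theorem [6] states that $B(s)\le p/s$, with equality if $C$ is a cone with vertex $0$. Also $B(s)\le D^2$, since the posterior mean lies in $C$. Writing $\rho=\rho(C,0)$, we obtain

$$\rho\le\frac1M\min\left\{D^2,\ \frac{p\log(1+r)}r\right\}.\tag{2.2}$$

In low dimensions we need a finer bound. For compact $C$ with volume $|C|$, let $U$ be uniform on $C$, and put

$$m=EU,\qquad \sigma^2=E\|U\|^2,\qquad V=\sigma^2-\|m\|^2.$$

Let $T$ have the distribution $\theta\cdot n(\theta)\,dS(\theta)/(p|C|)$ on $\partial C$, where $n$ is the outer normal and $S$ is surface measure. In polar coordinates, $U$ is distributed as $\xi T$, where $\xi$ is independent of $T$ and has density $pt^{p-1}$ on $(0,1)$. Hence

$$ET=\frac{p+1}p\,m,\qquad E\|T\|^2=\frac{p+2}p\,\sigma^2.\tag{2.3}$$

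**Lemma 2.1.** *For compact $C$ and $s>0$,*

$$B(s)\le\frac ps\,E\left[1-e^{-s\|T\|^2/4}\left(1+\frac{s\|T/2-m\|^2}{1+sV}\right)\right].$$

*Proof.* Replacing $C$ by $\sqrt s\,C$, we may take $s=1$. We first recall Hartigan's boundary formula. Let $f(z)=E\phi(z-U)$, let $\delta(z)$ be the posterior mean, and put $g(z)=\delta(z)-z$. Since $\|\delta\|^2-\|z\|^2=g\cdot\delta+z\cdot g$, Stein's identity gives

$$B(1)-p=E[(g\cdot\delta+\operatorname{div}g)(Z)].$$

The Jacobian of $\delta$ is the posterior covariance matrix. By this fact and the divergence theorem,

$$g\cdot\delta+\operatorname{div}g=\frac{\int_C\{\theta\cdot(\theta-z)-p\}\phi(z-\theta)\,d\theta}{|C|f(z)}=-\frac{p\,E\phi(z-T)}{f(z)}.$$

Now $\phi(z)\phi(z-t)=e^{-\|t\|^2/4}q_t(z)^2$, where $q_t(z)=\phi(z-t/2)$. Therefore

$$B(1)=p-p\,E\left[e^{-\|T\|^2/4}\int\frac{q_T^2}f\right].$$

We bound the integral by the argument of Chapman and Robbins [3]. The density $f$ has mean $m$, and variance at most $1+V$ in every direction. For a unit vector $e$, the Cauchy-Schwarz inequality yields

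$$\{e\cdot(t/2-m)\}^2=\left\{\int e\cdot(z-m)\,(q_t-f)\,dz\right\}^2\le(1+V)\left(\int\frac{q_t^2}f-1\right).$$

Maximizing over $e$ completes the proof. $\square$

**Lemma 2.2.**

*(a) If $C$ is unbounded, then $M\ge1/2$, with strict inequality if $0$ is an interior point.*

*(b) For $w\in C\setminus\{0\}$ and all $z$, we have $\|\Pi(z)\|\ge(w\cdot z)_+/(\|w\|+\|z\|)$.*

*(c) For $w\in C$ and $t\ge0$,*

$$\|w\|\left(t-e^{t^2/2}\sqrt M\right)\le\left(\sqrt p+e^{t^2/2}\right)\sqrt M.$$

*Proof.* The projection is characterized by

$$(w-\Pi(z))\cdot(z-\Pi(z))\le0\quad\text{for all }w\in C.\tag{2.4}$$

If $C$ is unbounded, there is a unit vector $u$ with $C+u\subset C$. Taking $w=\Pi(z)+u$ gives $\|\Pi(z)\|\ge(u\cdot z)_+$. If $0$ is interior, this is strict for almost every $z$ near $0$ with $u\cdot z<0$. This proves (a).

Part (b) holds because (2.4) implies $w\cdot z\le(w+z)\cdot\Pi(z)$.

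For (c), assume $w\ne0$ and let

$$H(z)=\max_{\theta\in C}\{z\cdot\theta-\|\theta\|^2/2\}=z\cdot\Pi(z)-\|\Pi(z)\|^2/2.$$

Then $EH(Z)\le\sqrt{pM}$. Since $\nabla H=\Pi$, the Gaussian Poincaré inequality gives $\operatorname{Var}H(Z)\le M$. By (2.4),

$$w\cdot z-\|w\|\,\|\Pi(z)\|\le H(z).\tag{2.5}$$

Let $Z_t=Z+tw/\|w\|$. Its likelihood ratio with respect to $Z$ has $L^2$ norm $e^{t^2/2}$. Applying Cauchy-Schwarz to $\|\Pi\|$ and to $H-EH(Z)$, we get

$$E\|\Pi(Z_t)\|\le e^{t^2/2}\sqrt M,\qquad EH(Z_t)\le\sqrt{pM}+e^{t^2/2}\sqrt M.$$

Taking expectations in (2.5) at $z=Z_t$ proves (c). $\square$

## 3. Dominance results for restricted parameter spaces

### 3.1. Unbounded sets

We will use the circular cones

$$\Gamma_\varepsilon=\{(t,y)\in[0,\infty)\times\mathbb R^{p-1}:\ \|y\|\le\varepsilon t\},$$

with $\Gamma_\varepsilon=[0,\infty)$ when $p=1$.

**Theorem 3.1.** *The supremum of $\rho(C,\mu)$ over unbounded $C$ and $\mu\in C$ equals $2p\log(1+r)/r$. The density $\hat p_{\pi_C}$ dominates $\hat p_{mle}$ for every unbounded $C$ if and only if $r\ge2p\log(1+r)$.*

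*Proof.* The upper bound follows from (2.2) and Lemma 2.2(a), and it is strict at interior points. For $C=\Gamma_\varepsilon$, we have $B(s)=p/s$. As $\varepsilon\downarrow0$, $\Pi(Z)$ converges to $((Z_1)_+,0)$ and is bounded in norm by $\|Z\|$. Hence $M\to1/2$, and (2.1) gives the lower bound. $\square$

For unbounded sets, then, a large variance ratio restores dominance in every dimension. Any remaining obstruction must come from bounded sets.

### 3.2. The mean restricted to an interval

Let $r_1\approx2.513$ be the positive root of $r=2\log(1+r)$.

**Theorem 3.2.** *Let $p=1$.*

*(a) The density $\hat p_{\pi_C}$ dominates $\hat p_{mle}$ for every $C$ if and only if $r\ge r_1$. This remains true if only compact intervals are considered. For $r\le r_1$, we have $K_1(r)=2\log(1+r)/r$.*

*(b) For every $r$, dominance holds if $C$ has half-length at most $0.6\sqrt{v_x}$.*

*Proof.* (a) Unbounded sets are covered by Theorem 3.1, so let $D<\infty$. Lemma 2.1 gives

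$$B(s)\le\frac{1-e^{-sD^2/4}}s.\tag{3.1}$$

The $\chi_1^2$ density $h$ satisfies $h(u+D^2)<e^{-D^2/2}h(u)$ for $u>0$. Multiplying by $u$ and integrating gives $E(Z^2-D^2)_+<e^{-D^2/2}$. Since $C$ contains $[0,D]$ or $[-D,0]$,

$$M\ge\tfrac12E\min(Z^2,D^2)>\tfrac12\left(1-e^{-D^2/2}\right).\tag{3.2}$$

Put $L=\log(1+r)$. The probability measure $ds/(Ls)$ on $[1,1+r]$ has mean $r/L$. By Jensen's inequality and the bound $1-e^{-\kappa x}\le\max(1,\kappa)(1-e^{-x})$ for $\kappa,x\ge0$,

$$\int_1^{1+r}B(s)\,ds\le L\left(1-e^{-rD^2/(4L)}\right)\le\max(L,r/2)\left(1-e^{-D^2/2}\right).$$

Together with (2.1) and (3.2), this gives $\rho<\max(2L/r,1)$.

Conversely, take $C=[0,D]$ and let $D\to\infty$. Then $M\le1/2$, and the posterior mean converges pointwise to that for the half-line. Fatou's lemma gives $\liminf\rho\ge2L/r$, which exceeds $1$ when $r<r_1$.

(b) Here $D\le1.2$. By (3.1), $B(s)\le1-e^{-D^2/4}$ for $s\ge1$. With $\bar\Phi$ the normal upper tail function, the first inequality in (3.2) gives

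$$M-B(s)\ge F(D):=\int_0^D2t\,\bar\Phi(t)\,dt-\left(1-e^{-D^2/4}\right).$$

For $t>0$, $F'(t)$ has the sign of $4\bar\Phi(t)e^{t^2/4}-1$. This function is positive at $0$ and decreasing, because $\phi(t)/\bar\Phi(t)>t$. So $F$ first increases and then decreases. As $F(0)=0$ and $F(1.2)>0.317-0.303$, $F$ is positive on $(0,1.2]$. $\square$

Part (a) removes the length restriction in (1.2) whenever this is possible. Part (b) replaces $v_w$ by $v_x$ in all cases.

### 3.3. The mean restricted to a planar set

When $C$ is a small polygon, the mle falls at each vertex with probability nearly proportional to the exterior angle there. The next lemma, proved in the Appendix, compares this distribution with the uniform one.

**Lemma 3.1.** *Let $P\subset\mathbb R^2$ be a convex polygon with vertices $x_i$ and exterior angles $\alpha_i$. For every $o\in P$,*

$$\frac1{|P|}\int_P\|x-o\|^2dx\le\sum_i\frac{\alpha_i}{2\pi}\|x_i-o\|^2.$$

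The inequality is sharp. At the apex of an isosceles triangle of height $1$ whose base shrinks to a point, both sides tend to $1/2$.

**Theorem 3.3.** *Let $p=2$. Then $\rho(C,\mu)<1$ for all $\mu\in C$ under either of the following conditions:*

*(a) $\operatorname{diam}C\le\sqrt{v_x}/13$, with $r$ arbitrary;*

*(b) $r\ge2\cdot10^4$, with $C$ arbitrary.*

*Proof.* We first show that, for compact $C$,

$$B(s)\le0.9\,\sigma^2\quad\text{for all }s>0.\tag{3.3}$$

By [7, Theorem 4.1], a convex body in $\mathbb R^p$ whose uniform distribution has mean zero and identity covariance lies in the centered ball of radius $\sqrt{p(p+2)}$. After an affine transformation, this gives $\|\theta-m\|^2\le8V$ for all $\theta\in C$. Since $0\in C$, it follows that

$$V\ge\sigma^2/9,\qquad D\le\|m\|+\sqrt{8V}\le3\sigma.$$

By (2.3), $E\|T\|^2=2\sigma^2$ and $E\|T/2-m\|^2=V/2$. Lemma 2.1 and Jensen's inequality now yield

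$$B(s)\le\frac2s\left(1-e^{-s\sigma^2/2}\right)-e^{-sD^2/4}\frac V{1+sV}.$$

Put $u=9s\sigma^2/4$. Using $1-e^{-x}\le x/(1+x/2)$, we obtain

$$\frac{B(s)}{\sigma^2}\le\frac1{1+u/9}-\frac{e^{-u}}{9+4u/9}.$$

For $u\ge1$, the first fraction on the right is at most $0.9$. For $u\le1$, it is at most $1-u/10$, while the second is at least $(1-u)/10$. This proves (3.3).

Next, we show that

$$M\ge\left(1-D\sqrt{\pi/2}\right)_+\sigma^2.\tag{3.4}$$

Suppose that $C$ is a polygon. Then $\Pi(Z)=x_i$ when $Z-x_i$ belongs to the normal cone at $x_i$, which has angle $\alpha_i$. Therefore

$$P(\Pi(Z)=x_i)\ge\frac{\alpha_i}{2\pi}\int_0^\infty te^{-(t+D)^2/2}dt\ge\frac{\alpha_i}{2\pi}\int_0^\infty(t-D)e^{-t^2/2}dt=\frac{\alpha_i}{2\pi}\left(1-D\sqrt{\pi/2}\right).$$

Lemma 3.1 gives (3.4) for polygons. A general compact $C$ is a Hausdorff limit of polygons contained in $C$ and containing $0$. Both $M$ and $\sigma^2$ converge along such a sequence, so (3.4) holds in general.

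If $D\le1/13$, then (3.3) and (3.4) give $M>0.903\,\sigma^2>B(s)$ for all $s$, and hence $\rho<1$. This proves (a).

For (b), it remains to treat $D>1/13$. Then $C$ contains a point of norm $d=1/13$. By Lemma 2.2(b), polar coordinates and $E\|Z\|^{-1}=\sqrt{\pi/2}$,

$$M\ge\frac{d^2}4E\left(1+\frac d{\|Z\|}\right)^{-2}\ge\frac{d^2}4\left(1-2d\sqrt{\pi/2}\right)>10^{-3}.$$

Since $2\log(1+r)/r<10^{-3}$ for $r\ge2\cdot10^4$, (2.2) gives $\rho<1$. $\square$

**Remark 3.1.** The constants in Theorem 3.3 are not optimized. By Theorem 3.1, dominance for every planar $C$ requires $r\ge4\log(1+r)$, and hence $r>9.34$.

### 3.4. Failure in dimension three and above

**Theorem 3.4.** *For all $p\ge1$, $v_x,v_y>0$ and $\eta>0$,*

$$\sup_{\operatorname{diam}C\le\eta}\ \sup_{\mu\in C}\ \rho(C,\mu)\ge2\left(\frac p{p+1}\right)^2.$$

*In particular, for $p\ge3$ and any variances, there are arbitrarily small $C$ on which $\hat p_{\pi_C}$ does not dominate $\hat p_{mle}$.*

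*Proof.* Take $C=\Gamma_\varepsilon\cap\{t\le d\}$ and write $Z=(Z_1,Z')$. By (2.4), $\Pi(Z)=0$ when $Z_1+\varepsilon\|Z'\|\le0$. Thus

$$M/d^2\le(1+\varepsilon^2)\,P(Z_1+\varepsilon\|Z'\|>0),$$

and the right side tends to $1/2$ as $\varepsilon\to0$.

For fixed $\varepsilon$, let $d\to0$. For each observation and each $s$, the posterior distribution of $\theta/d$ converges to the uniform distribution on $\Gamma_\varepsilon\cap\{t\le1\}$, whose mean is $(p/(p+1),0)$. By bounded convergence,

$$\frac1{rd^2}\int_1^{1+r}B(s)\,ds\longrightarrow\left(\frac p{p+1}\right)^2.$$

Apply (2.1), and then let $\varepsilon\to0$. For $p\ge3$, the resulting bound is at least $9/8$. $\square$

## 4. The largest risk ratio

### 4.1. A set on which the uniform prior loses a factor $p/\log p$

The lower bound in Theorem 3.1 vanishes as $r\to\infty$, and the one in Theorem 3.4 is less than $2$. A much larger ratio is obtained from the convex hull of two balls lying in orthogonal directions. One ball is much wider than the other and attracts the projection. Nearly all the volume, however, lies about halfway between them.

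**Theorem 4.1.** *There is a universal constant $N_0\ge2$ with the following property. If $N=\min(p,r)\ge N_0$, there are a compact $C$ and a point $\mu\in C$ such that*

$$\mathcal R_{\rm KL}(\mu,\hat p_{\pi_C})\ge\frac p{100},\qquad\mathcal R_{\rm KL}(\mu,\hat p_{mle})\le100\log N.$$

*Proof.* Let $k=\lfloor p/2\rfloor$ and $l=p-1-k$, and set

$$d=\sqrt{p/r},\qquad L=8\sqrt{\log N},\qquad a=Ld/\sqrt k.$$

In $\mathbb R\times\mathbb R^k\times\mathbb R^l$, define

$$C_\varepsilon=\{(t,y,w):\ 0\le t\le d,\ \ \|y\|\le a(1-t/d),\ \ \|w\|\le\varepsilon t\}.$$

Since $k\ge p/3$, we have $ra^2\le192\log N$. As $r\ge N$, it follows that $a\le1\le\sqrt k/4$ when $N$ is large.

*The plug-in density.* We first project $Z=(Z_1,Z_y,Z_w)$ onto the limiting set $C_0$, obtaining $(\hat t,\hat y,0)$. Clearly $\|\hat y\|\le a$. Also $\hat t\le\min(d,(Z_1)_+)$, since moving the first coordinate towards $0$ keeps a point in $C_0$.

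We claim that $\hat t=0$ on the event $G=\{\|Z_y\|\ge\sqrt k/2,\ Z_1\le L/4\}$. Put $\theta^*=(0,aZ_y/\|Z_y\|,0)$. On $G$, every $\theta=(t,y,0)\in C_0$ satisfies

$$(Z-\theta^*)\cdot(\theta-\theta^*)\le tZ_1+(\|Z_y\|-a)(\|y\|-a)\le t\left(\frac L4-\frac{\sqrt k}4\cdot\frac ad\right)=0.$$

So $\theta^*$ is the projection, which proves the claim.

Chebyshev's inequality gives $P(\|Z_y\|^2<k/4)\le32/(9k)$. Also $P(Z_1>L/4)\le N^{-2}$ and $E(1+Z_1^2)^2=6$. Using $\min(d^2,1)=N/r$, we find

$$E\hat t^{\,2}\le\frac NrE\left[(1+Z_1^2)\mathbb 1_{G^c}\right]\le\frac Nr\left(\frac{64}{9k}+\frac{\sqrt6}N\right)\le\frac{24}r.$$

Hence $rE(\hat t^{\,2}+\|\hat y\|^2)\le192\log N+24$.

The projections onto $C_\varepsilon$ converge boundedly to the projection onto $C_0$ as $\varepsilon\downarrow0$. For large $N$, we can therefore fix $\varepsilon\in(0,a/d]$ such that $C=C_\varepsilon$ satisfies $rM\le200\log N$. By (2.1), this is the second assertion.

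*The Bayes density.* Let $U=(U_1,U')$ be uniform on $C$, and put

$$\Lambda(s)=E_Z\log E_U\exp\left(\sqrt s\,Z\cdot U-s\|U\|^2/2\right).$$

Bayes' formula gives

$$\frac{\hat p_{\pi_C}(Y|X)}{p(Y|0,1/r)}=\frac{E_U\exp\{(X+rY)\cdot U-(1+r)\|U\|^2/2\}}{E_U\exp\{X\cdot U-\|U\|^2/2\}}.$$

Since $X+rY\sim\mathcal N_p(0,(1+r)I)$, the risk equals $\Lambda(1)-\Lambda(1+r)$.

Our choice of $\varepsilon$ ensures that $\|U'\|\le a$. Jensen's inequality then gives

$$\Lambda(1)\ge-\frac{d^2+a^2}2\ge-\frac p{2N}-\frac12.\tag{4.1}$$

Now let $s=1+r$ and $\beta=U_1/d$. We have $sd^2\ge p$ and $sa^2\le384\log p$. From $xy-y^2/2\le x^2-y^2/4$, we get

$$\sqrt s\,Z\cdot U-s\|U\|^2/2\le Z_1^2-p\beta^2/4+\sqrt s\,a\|Z\|.$$

The density of $\beta$ is proportional to $u^l(1-u)^k$. Thus $\beta$ is distributed as the $(l+1)$th smallest of $p$ independent uniform variables on $(0,1)$. As $l+1\ge p/2$, Hoeffding's inequality gives $P(\beta<1/4)\le e^{-p/8}$. Consequently $Ee^{-p\beta^2/4}\le2e^{-p/64}$, and

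$$\Lambda(1+r)\le1+\sqrt{384\,p\log p}+\log2-\frac p{64}.\tag{4.2}$$

Since $p\ge N$, (4.1) and (4.2) show that $\Lambda(1)-\Lambda(1+r)\ge p/100$ once $N$ exceeds a universal constant. $\square$

### 4.2. The matching upper bound

No convex set is worse than the examples above by more than a constant factor.

**Theorem 4.2.** *There are universal constants $0<c<c'<\infty$ such that, for all $p\ge1$ and $r>0$,*

$$\frac{c\,p}{\log(2+\min(p,r))}\le K_p(r)\le\frac{c'\,p}{\log(2+\min(p,r))}.$$

*Proof.* Let $N=\min(p,r)$. For $N\ge N_0$, Theorem 4.1 gives $K_p(r)\ge10^{-4}p/\log N$. If $r<N_0$, Theorem 3.1 gives $K_p(r)\ge2p\log(1+N_0)/N_0$. If $p<N_0$, Theorem 3.4 gives $K_p(r)\ge1/2\ge p/(2N_0)$. This proves the lower bound.

For the upper bound, we first show that

$$\min(D^2,p)\le29\,pM.\tag{4.3}$$

This is clear if $M>1/(4e)$. Otherwise, Lemma 2.2(c) with $t=1$ gives $D/2\le(1+\sqrt e)\sqrt{pM}$, and $4(1+\sqrt e)^2<29$. By (2.2) and (4.3), $\rho\le29p$, which suffices when $N<e^8$.

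Suppose that $N\ge e^8$. If $M>N^{-1/2}$, then (2.2) and the fact that $\log(1+r)/r$ is decreasing give

$$\rho\le\frac{p\log(1+N)}{\sqrt N}\le\frac{32p}{\log N}.$$

If $M\le N^{-1/2}$, apply Lemma 2.2(c) with $t^2=\frac12\log N\ge4$. Then $e^{t^2/2}\sqrt M\le1\le t/2$ and $e^{t^2/2}\le\sqrt p$, so that $Dt/2\le2\sqrt{pM}$. By (2.2),

$$\rho\le\frac{D^2}M\le\frac{16p}{t^2}=\frac{32p}{\log N}.\qquad\square$$

The same arguments apply to point estimation.

**Corollary 4.1.** *Under quadratic loss, consider the ratio of the risk of the posterior mean under $\pi_C$ to the risk of the mle.*

*(a) Its supremum over $C$ and $\mu\in C$ lies in $[2p,29p]$, and equals $2$ when $p=1$.*

*(b) The posterior mean dominates the mle on every $C$ of sufficiently small diameter if and only if $p\le2$.*

*Proof.* The ratio is $B(1)/M$. The cones $\Gamma_\varepsilon$ give the lower bound in (a). The upper bound follows from $B(1)\le\min(D^2,p)$ and (4.3). For $p=1$, use (3.1), (3.2) and Lemma 2.2(a). Part (b) follows by taking $s=1$ in the proofs of Theorems 3.2(b), 3.3(a) and 3.4. $\square$

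## 5. Conclusion

The uniform prior on a convex set never increases the risk of the best invariant predictive density [5]. The corresponding guarantee against the plug-in maximum likelihood density holds for suitable variance ratios in dimensions one and two, and for no variance ratio in higher dimensions. The best general bound on the pointwise risk ratio has order $p/\log(2+\min(p,v_x/v_y))$. These results compare the two risks at the same parameter value, and make no claim about the ratio of their maxima.

We have not determined the exact range of $r$ for which dominance holds on all planar sets. Nor do we know whether the supremum in Corollary 4.1(a) equals $2p$ when $p\ge2$.

## Appendix A: The planar inequality

*Proof of Lemma 3.1.* Since $\sum_i\alpha_i=2\pi$, the difference between the two sides is an affine function of $o$. It therefore suffices to treat the case where $o$ is a vertex. Take $o=0$, and rescale so that $\max_{x\in P}\|x\|=1$.

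Let $\omega(t)$ be the angular measure of $P\cap\{\|x\|=t\}$. On $(0,1]$, this function is bounded, non-increasing, continuous and piecewise smooth. We have

$$A:=|P|=\int_0^1t\,\omega(t)\,dt,\qquad J:=\int_P\|x\|^2dx=\int_0^1t^3\omega(t)\,dt.$$

Put

$$q(t)=\min\{\pi,-t\omega'(t)\},\qquad Q=\int_0^12t\,q(t)\,dt.$$

*A lower bound for the sum.* Traverse $\partial P$ counterclockwise, starting from $0$. The polar angle $\vartheta$ is non-decreasing, and the direction of travel has angle $\vartheta+\psi$ with $\psi\in[0,\pi]$. The angle $\vartheta+\psi$ is constant along edges and increases by $\alpha_i$ at $x_i$.

For all but finitely many $t\in(0,1)$, the circle of radius $t$ avoids the vertices and crosses $\partial P$ transversally. The part of $\partial P$ outside the circle then consists of one or more arcs. On the $j$th arc, $\psi$ starts at some $\gamma_j$ and ends at some $\pi-\gamma_j'$, where $\gamma_j,\gamma_j'\in[0,\pi/2)$. The increments of $\vartheta$ over these arcs add up to $\omega(t)$. Hence

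$$\sum_{i:\|x_i\|>t}\alpha_i=\omega(t)+\sum_j(\pi-\gamma_j-\gamma_j').\tag{A.1}$$

As $t$ increases, the polar angles of the two endpoints of the $j$th arc change at rates $t^{-1}\tan\gamma_j$ and $-t^{-1}\tan\gamma_j'$. Thus

$$-t\omega'(t)=\sum_j(\tan\gamma_j+\tan\gamma_j'),$$

and so $\gamma_1+\gamma_1'\le q(t)$. Keeping only the first term of the last sum in (A.1), we see that (A.1) is at least $\omega(t)+\pi-q(t)$. Multiplying by $2t$ and integrating gives

$$\sum_i\alpha_i\|x_i\|^2\ge2A+\pi-Q.\tag{A.2}$$

*An upper bound for the integral.* Integration by parts, followed by the substitution $u=1-t^2$, gives

$$\frac A2-J=\frac14\int_0^1t^2(1-t^2)\{-\omega'(t)\}\,dt\ge\frac18\int_0^1u\,q(\sqrt{1-u})\,du.$$

The function $u\mapsto q(\sqrt{1-u})$ takes values in $[0,\pi]$ and has integral $Q$. Among such functions, the last integral is smallest for $\pi\mathbb 1_{[0,Q/\pi]}$. Therefore

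$$\frac A2-J\ge\frac{Q^2}{16\pi}.\tag{A.3}$$

Combining (A.2) and (A.3), we conclude that

$$\sum_i\frac{\alpha_i}{2\pi}\|x_i\|^2-\frac JA\ \ge\ \frac A\pi-\frac Q{2\pi}+\frac{Q^2}{16\pi A}=\frac{(4A-Q)^2}{16\pi A}\ge0.\qquad\square$$
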